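\documentclass{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Zp}{\mathbb{Z}_{(p)}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Hur}{\mathsf{H}}
\newcommand{\Relu}{\mathrm{ReLU}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}

\title{ResNet with bounded hidden layers is not a Uniform Approximator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Jegelka proved that a ResNet on $\R^d$ with one ReLU neuron per block approximates every integrable real function in $L^1$. We show that in the uniform norm no fixed number of neurons per block works in all dimensions, however deep the network is. For every odd prime $p$ and $d=2p$, we construct a Lipschitz function $f:[0,1]^d\to[-1,1]$ at distance at least $1/4$ from every ResNet on $\R^d$ with at most $\log_2 d-3$ ReLU neurons per block. More generally, $f$ cannot be approximated by composing arbitrary invertible layers and arbitrary piecewise linear layers with at most $d/4-1$ pieces each. Blocks of fixed size also fail for sigmoid, $\tanh$, GELU and the other standard activations. Since one additional coordinate is known to suffice, this determines the minimal width of the residual stream in these dimensions. The obstruction comes from the first $p$-torsion in the stable homotopy groups of spheres.
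\end{abstract}

\section{Introduction}
A network with one sufficiently wide hidden layer approximates any continuous function uniformly on a cube~\cite{cybenko,hornik}. Much of the approximation theory of deep learning asks how far depth can take the place of width. For fully connected ReLU networks with $d$ inputs and one output the answer is known: width $d+1$ is enough and width $d$ is not~\cite{lu,hanin,johnson}.

Lin and Jegelka~\cite{lj} discovered that ResNet~\cite{resnet} behaves differently. Its state can stay in $\R^d$, each block can have a single neuron, and the network is still dense in $L^1(\R^d)$. Their construction gives up a small set of inputs, on which the error is of order one. The classical theorem gives up none. One may hope to remove the exceptional set by using two neurons per block, or ten, or a thousand:

\medskip
\textit{Is there a fixed number of neurons per block with which a deep enough ResNet on $\R^d$ approximates every continuous real function uniformly on the cube?}
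\medskip

Later work has approached this question from both sides. On the positive side, $L^p$ approximation has been extended to other activations and to vector outputs~\cite{lls,zzy}, but the uniform theorems enlarge the state space~\cite{tabuada,zzy}. For real functions, Zhou, Zhou and Yang~\cite{zzy} show that the smallest state dimension for uniform approximation is either $d$ or $d+1$, for every block size. On the negative side, the known obstructions concern invertible networks~\cite{dupont,zhang} or restricted regimes of the weights~\cite{kkw}. An unrestricted residual block can fold space, and Ren and Lim~\cite{renlim} show how folding defeats obstructions based on linking numbers.

\textbf{Contributions.} We answer the question in the negative. For every $k$ there are a dimension $d\le 2^{k+4}$ and a Lipschitz function $f:[0,1]^d\to[-1,1]$ such that
\[
\max_{x\in[0,1]^d}|f(x)-R(x)|\ \ge\ \frac14
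\]
for every ResNet $R$ with $k$ ReLU neurons per block. There is no restriction on the depth or on the weights. The proof uses only the number of linear pieces of a layer, which must grow linearly with $d$, so it applies to many other architectures. It also extends to the standard smooth activations.

We use the architecture of~\cite{lj}, with $k$ neurons in place of one. A \emph{residual block} with activation $\sigma$ is a map
\begin{equation}\label{eq:block}
\phi(x)=x+V\sigma(Ux+u),\qquad U\in\R^{k\times d},\quad V\in\R^{d\times k},\quad u\in\R^k,
\end{equation}
where $\sigma$ acts on each coordinate. More generally, a \emph{layer} is a continuous map $\R^d\to\R^d$, and a \emph{network} is a function
\begin{equation}\label{eq:net}
R=\Lin\circ\phi_L\circ\cdots\circ\phi_1,
\end{equation}
where the $\phi_t$ are layers and $\Lin:\R^d\to\R$ is affine. A layer is \emph{piecewise linear with $r$ pieces} if it is affine on each cell of a finite polyhedral subdivision of $\R^d$ and at most $r$ distinct affine maps occur. A ReLU block has at most $2^k$ pieces.

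\section{A motivating example}
Consider the linked circles
\[
\{x^2+y^2=1,\ z=0\}\qquad\text{and}\qquad\{(x-1)^2+z^2=1,\ y=0\}
\]
in $\R^3$. No homeomorphism puts them on opposite sides of a plane. Yet the one-neuron block $z\mapsto z+2\Relu(-z)=|z|$ keeps them disjoint and turns the second into an arc, so the link disappears. Moreover, a composition of $L$ folds can have $2^L$ sheets. A lower bound at arbitrary depth therefore needs a quantity that survives folding, and a reason why the sheets of successive layers do not help each other.

Here is a quantity that survives. Let $f$ be a \emph{dipole} in $\R^3$, with a positive bump at a point $n_+$ and a negative bump at a point $n_-$. Join the two points by a segment. If $\Lin\circ F$ approximates $f$, then some sphere $K$ separates $F(n_+)$ from $F(n_-)$. However much $F$ folds, the image of the segment crosses $K$ once when counted with signs.

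In $\R^3$ this is no contradiction. Now place such a dipole in every normal space of a closed manifold $N\subset\R^d$ of codimension three with a normal framing. The segment becomes a band $N\times[-2,2]$, and the signed count becomes the framed cobordism class of $N$. When $d=2p$, there is a class that has an embedded representative in codimension three, but none in codimension two. For this class, the slice of the band by $K$ must intersect itself in an essential way. We will see that small layers can never create such self-intersections.

\section{Non-approximation theorem}
We state the result and explain the argument in this section. The complete proofs are in the appendix.

\begin{thm}[\textbf{Failure of uniform approximation}]\label{thm:main}
Let $p$ be an odd prime and $d=2p$. There is a Lipschitz function $f:[0,1]^d\to[-1,1]$ such that
\begin{equation}\label{eq:main}
\max_{x\in[0,1]^d}|f(x)-R(x)|\ge\frac14
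\end{equation}
for every network~\eqref{eq:net} in which each layer is either a homeomorphism of $\R^d$ or piecewise linear with at most $d/4-1$ pieces. In particular, \eqref{eq:main} holds for every ResNet with at most $\log_2d-3$ ReLU neurons per block.
\end{thm}

By Bertrand's postulate there is a prime between $2^{k+2}$ and $2^{k+3}$, which gives the statement in the introduction. Some bound on the block size is necessary, since one wide block can approximate $f(x)-x_1$ and add it to the first coordinate.

\paragraph{Outline of the proof.} We take $f$ to be a dipole along a suitable manifold $N$ and follow the image of the band through the network. This image defines a stable cohomotopy class of degree two. We show by induction that, after inverting the primes other than $p$, the class comes from an actual map to $S^2$. Each step has two parts. First, one small layer can raise the complexity of the class only by a bounded amount. Second, the accuracy of the whole network forces the complexity to fall back to its initial value. Thus nothing accumulates with depth. At the last layer, the conserved cobordism class gives a contradiction.

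\paragraph{Sketch of the proof.} Let $\Zp$ be the ring of rational numbers with denominator prime to $p$. For a compact polyhedron $K$, write
\[
\Pi(K)=\Zp\otimes\varinjlim_n\,[K_+\wedge S^n,\,S^{n+2}]
\]
for its second stable cohomotopy group localized at $p$, and $\Hur:\Pi(K)\to H^2(K;\Zp)$ for the Hurewicz map. A map $h:K\to S^2$ has a class $[h]\in\Pi(K)$, and $\Hur[h]=h^*\iota$, where $\iota$ generates $H^2(S^2;\Z)$.

\begin{defi}
A class $\beta\in\Pi(K)$ is \textbf{embedded} if $\beta=\lambda[h]$ for some $\lambda\in\Zp$ and some map $h:K\to S^2$. It has \textbf{dimension at most $m$} if $\beta=G^*\gamma$ for some map $G:K\to X$ to a compact polyhedron of dimension at most $m$ and some $\gamma\in\Pi(X)$.
\end{defi}

The first name reflects Pontryagin's correspondence between maps to $S^2$ and embedded framed submanifolds of codimension two. An embedded class has dimension at most two. The dimension is our measure of complexity, and we need three facts about it.

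\begin{prop}[\textbf{Classes of small dimension}]\label{prop:basic}
Let $d=2p$, let $K\subset\R^d$ be a compact polyhedron, and let $\beta\in\Pi(K)$ and $b=\Hur\beta$.
\begin{enumerate}[label=(\alph*)]
\item If $\beta$ has dimension at most $d-3$, then $b^{p-1}=0$.
\item If $\beta$ has dimension at most $d-3$ and $b=0$, then $\beta=0$.
\item If $\beta$ has dimension at most $d-5$ and $b^2=0$, then $\beta$ is embedded.
\end{enumerate}
\end{prop}

Let $\beta_t$ be the class of the band after $t$ layers, and let $b_t=\Hur\beta_t$. Suppose that $\beta_{t-1}$ is embedded and that $\phi_t$ is a ReLU block. The induction step runs as follows.
\begin{enumerate}[label=S\arabic*.]
\item The new class at a point $y$ is determined by $k$ coordinates of $y$ and by the values of a map to $S^2\subset\R^3$ at the $2^k$ possible preimages of $y$. So $\beta_t$ has dimension at most $k+3\cdot2^k$, and (a) gives $b_t^{p-1}=0$.
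\item Pull $b_t$ back to the input space, with the two poles removed. The second cohomology there has rank two, and we choose $N$ so that only multiples of the class of the band have vanishing $(p-1)$-th power. It follows that $b_t^2=0$.
\item By (c), $\beta_t$ is embedded.
\end{enumerate}
After the last layer, restrict $\beta_L$ to a sphere $S^{d-1}$ that separates the images of the two poles. By (b) the restriction is zero. But it equals the cobordism class of $N$, which has order $p$.

\paragraph{Extension to other activations.} Step S1 needs only that a block reads few directions and has few sheets. Both properties hold, after a perturbation, for every continuous activation that is definable in an o-minimal expansion of the real field~\cite{vdd}. This includes ReLU, leaky ReLU, ELU, sigmoid, $\tanh$, softplus, SiLU and GELU, all of which are definable in the Pfaffian closure of the real field~\cite{speissegger}.

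\begin{thm}\label{thm:smooth}
Let $\sigma$ be such an activation and let $k\ge1$. There is a number $p_0=p_0(\sigma,k)$ such that, for every prime $p\ge p_0$ and $d=2p$, inequality~\eqref{eq:main} holds with the same $f$ for every network whose layers are homeomorphisms or residual blocks~\eqref{eq:block}.
\end{thm}

\paragraph{Number of coordinates.} Allow an affine input map $\R^d\to\R^w$, followed by ReLU blocks on $\R^w$. With $w=d+1$, one neuron per block gives uniform approximation of all continuous real functions~\cite{zzy}. Networks with $w\le d$ are covered by Theorem~\ref{thm:main}, since we may pad the state with zeros and an affine layer has one piece. Hence the minimal $w$ is exactly $d+1$ whenever $d=2p$ and $1\le k\le\log_2d-3$.

\section{Discussion and concluding remarks}
The one-neuron theorem of Lin and Jegelka has no analogue in the uniform norm, even when one is replaced by any other constant. In the remarks below, $d=2p$ and the networks are those of Theorem~\ref{thm:main}.

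\paragraph{Integral vs uniform error.} The steep ramps in the construction of~\cite{lj} cannot be avoided. If $R$ is $\Lambda$-Lipschitz on the cube, then \eqref{eq:main} gives $|f-R|\ge1/8$ on a ball of radius comparable to $1/(1+\Lambda)$. Therefore
\[
\int_{[0,1]^d}|f-R|\ \ge\ c_f\,(1+\Lambda)^{-d}
\]
for some $c_f>0$. The Lipschitz constants of any sequence that converges to $f$ in $L^1$ must tend to infinity.

\paragraph{How common are such functions?} The functions that can be approximated uniformly form a closed, nowhere dense subset of $C([0,1]^d)$. Indeed, an arbitrarily small change makes any continuous function equal, on a small cube, to a constant plus a rescaled copy of $f$. Our class of networks is closed under affine changes of the input and output, so the new function cannot be approximated. In particular, by the classical theorem, some networks with one hidden layer cannot be approximated at any depth.

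\paragraph{What remains open.} We treat the dimensions $d=2p$. Failure in one dimension does not formally imply failure in the next, since a spare coordinate helps the network. We also prove no matching upper bound: we do not know whether, for each fixed $d$, some finite block size $k(d)$ suffices. Finally, Theorem~\ref{thm:smooth} does not cover periodic activations.

\appendix
\newpage
We first collect the topological tools and construct the target. We then treat one layer, and finally any number of layers. Throughout, $p$ is an odd prime and $d=2p$.

\section{Notations and preliminaries}

\paragraph{Homotopy groups of spheres.} We use the following theorem of Serre~\cite{serre}; see also~\cite[Chapter~XIII]{toda}. Here $\pi_i^s$ is the $i$-th stable homotopy group of spheres.

\begin{thm}\label{thm:serre}
The groups $\pi_i(S^3)$ for $3<i<2p$, and $\pi_i^s$ for $0<i<2p-3$, are finite of order prime to $p$. There is an element $\alpha\in\pi_{2p}(S^3)$ whose image in $\pi^s_{2p-3}$ has order $p$.
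\end{thm}

\paragraph{Pushing a class through a layer.} Regard $S^d$ as $\R^d\cup\{\infty\}$, based at $\infty$. Let $c_\eta:\R^d\to S^d$ expand the open ball of radius $\eta$ radially onto $\R^d$ and send its complement to $\infty$. Let $\phi:\R^d\to\R^d$ be continuous and proper, let $K\subset\R^d$ be a compact polyhedron, and let $K'$ be a compact polyhedral neighborhood of $\phi^{-1}(K)$. The \emph{Gysin map} $\phi_!:\Pi(K')\to\Pi(K)$ sends the class of $h:K'\to S^2$ to the class of
\begin{equation}\label{eq:gysin}
K_+\wedge S^d\longrightarrow S^d\wedge S^2,\qquad (y,x)\longmapsto c_\eta(\phi(x)-y)\wedge h(x).
\end{equation}
Here $\eta$ is so small that $|\phi(x)-y|\le\eta$ and $y\in K$ imply $x\in\operatorname{int}K'$. The same formula, with suspension coordinates added to $h$, defines $\phi_!$ on all classes.

This is the Pontryagin--Thom construction for the graph of $\phi$, and we use its standard properties~\cite{dyer,quillen}. It is $\Zp$-linear, it commutes with restriction, and $(\psi\circ\phi)_!=\psi_!\phi_!$. The Hurewicz map takes it to the ordinary Gysin map $\phi_!:H^*(\phi^{-1}(O))\to H^*(O)$, which is defined for every open set $O$ and satisfies the projection formula
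\begin{equation}\label{eq:proj}
(\phi_!a)\smile b=\phi_!(a\smile\phi^*b).
\end{equation}
If $\phi$ is a homeomorphism, then $\phi_![h]=\pm[h\circ\phi^{-1}]$.

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Write $\beta=G^*\gamma$ with $G:K\to X$ and $\gamma\in\Pi(X)$, where $X$ has the stated dimension.

(a) The class $(\Hur\gamma)^{p-1}$ has degree $d-2>\dim X$, so it vanishes.

(b) After multiplying $\gamma$ by an integer prime to $p$, we may assume that $\Hur\gamma$ comes from a class $c\in H^2(X;\Z)$ with $G^*c=0$ in integral cohomology. Let $q:X'\to X$ be the circle bundle with Euler class $c$. Then $G$ lifts to $X'$, and $q^*c=0$. The space $X'$ is a finite complex of dimension at most $2p-2$. By Theorem~\ref{thm:serre},
\[
H^{2+i}(X';\pi_i^s\otimes\Zp)=0\qquad\text{for all }i\ge1.
\]
The Atiyah--Hirzebruch spectral sequence now shows that $\Hur$ is injective on $\Pi(X')$. Hence $q^*\gamma=0$, and so $\beta=0$.

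(c) The homotopy fiber of $S^2\to K(\Z,2)$ is $S^3$, and the first $k$-invariant is the cup square, up to sign. Localize this fibration at $p$~\cite{hmr} and try to lift $b:K\to K(\Zp,2)$ to $S^2_{(p)}$. The first obstruction is $\pm b^2=0$. The others lie in $H^{i+1}(K;\pi_i(S^3)\otimes\Zp)$ for $i\ge4$. These groups vanish by Theorem~\ref{thm:serre}, because $\dim K\le2p$. So the lift exists.

The space $S^2_{(p)}$ is a telescope of self-maps of $S^2$ of degrees prime to $p$. Since $K$ is compact, the lift factors up to homotopy through a finite stage. Thus $b=\lambda h^*\iota$ for some $h:K\to S^2$ and $\lambda\in\Zp$. The class $\beta-\lambda[h]$ is pulled back from $X\times S^2$, which has dimension at most $d-3$, and its Hurewicz image is zero. It vanishes by (b).
\end{proof}

\section{The target function}
By the Pontryagin construction~\cite[Chapter~IX]{kosinski}, elements of $\pi_d(S^3)$ correspond to framed cobordism classes of closed framed submanifolds $N\subset\R^d$ of codimension three. Such a manifold has a \emph{linking class} $\ell_N\in H^2(\R^d\setminus N;\Z)$, whose value on a $2$-cycle is the linking number of that cycle with $N$.

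\begin{prop}\label{prop:N}
There are a connected framed manifold $N\subset(0,1)^d$ representing $\alpha$ and a closed submanifold $Y\subset(0,1)^d\setminus N$ such that $(\ell_N|_Y)^{p-1}$ has infinite order.
\end{prop}

\begin{proof}
Let $Y=(S^2)^{p-1}$, and let $\omega\in H^2(Y;\Z)$ be the sum of the generators of the factors. Then $\omega^{p-1}$ is $(p-1)!$ times the top class. Since $S^2\times\R$ embeds in $\R^3$, induction on the number of factors embeds $Y\times\R$ in $\R^{2p-1}$. Place $Y$ in a hyperplane of $\R^d$, and let $CY\subset\R^d$ be the cone over $Y$ from a point outside that hyperplane.

The quotient $CY/Y$ is the suspension of $Y$. Suspend the $p-1$ projections $Y\to S^2$ and multiply the resulting maps in the group $S^3$. This gives a map $g:CY\to S^3$, constant on $Y$, whose degree on the cone over a $2$-cycle $z$ of $Y$ is $\omega(z)$.

Since $CY$ is contractible, the homotopy extension property gives a representative $S^d\to S^3$ of $\alpha$ that equals $g$ on $CY$. Approximate it by a smooth map. Choose a regular value outside a small ball containing the image of $Y$, and different from the image of $\infty$. Its preimage is a framed manifold $N\subset\R^d\setminus Y$ representing $\alpha$. The linking number of $z$ with $N$ is the intersection number of the cone over $z$ with $N$. Hence $\ell_N|_Y=\pm\omega$.

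It remains to make $N$ connected. Both $N$ and $Y$ have codimension at least two, so two components of $N$ can be joined by an arc whose interior misses $N\cup Y$. Take the framed connected sum along this arc. The resulting framed cobordism stays away from $Y$, so it changes neither $\alpha$ nor $\ell_N|_Y$. Repeat until $N$ is connected, and then scale and translate everything into the open cube.
\end{proof}

Use the framing to identify a tubular neighborhood of $N$ in $(0,1)^d\setminus Y$ with $N\times\R^3$. Let $e=(0,0,1)$. The target is the dipole
\[
f(n,v)=\big[1-|v-2e|\big]_+-\big[1-|v+2e|\big]_+,
\]
extended by zero outside the neighborhood. It is Lipschitz and vanishes on $Y$. Define the \emph{poles} and the \emph{tubes} around them by
\[
N_\pm=N\times\{\pm2e\}=\{f=\pm1\},\qquad T_\pm=\{\pm f\ge1/2\},
\]
and put $P=N_+\cup N_-$ and $T=T_+\cup T_-$. Define $h_0:\R^d\setminus P\to S^2=\C\cup\{\infty\}$ by
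\[
h_0(n,v)=\frac{v_1+iv_2}{2-|v|}\qquad\text{on } D=N\times\{|v|<2\},
\]
and $h_0=\infty$ elsewhere. This map is continuous, and its zero set is the open band between the poles. Let $a=h_0^*\iota$. Note that $a$ restricts to zero on $D$, on $Y$, and on the complement of the band.

\begin{prop}[\textbf{Rigidity}]\label{prop:rigid}
Let $z\in H^2((0,1)^d\setminus T;\Z)$. If $(z|_Y)^{p-1}$ is torsion, then $z$ is an integer multiple of $a$.
\end{prop}

\begin{proof}
Each $T_\pm$ is homotopy equivalent to the closed connected oriented $(d-3)$-manifold $N$. By Alexander duality, the group in question is $\Z^2$, and a class is determined by its values on one meridian sphere of each tube. Up to signs, these values are $(1,1)$ for $a$ and $(1,0)$ for $\ell_{N_+}$. So $z=ca+c'\ell_{N_+}$ for integers $c$ and $c'$. Since $N_+$ is isotopic to $N$ in the complement of $Y$, we have $z|_Y=c'\ell_N|_Y$. Proposition~\ref{prop:N} forces $c'=0$.
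\end{proof}

\begin{prop}[\textbf{The conserved class}]\label{prop:conserved}
Let $F:\R^d\to\R^d$ be continuous and proper, and let $\Lin$ be affine, with $\Lin\circ F>0$ on $T_+$ and $\Lin\circ F<0$ on $T_-$. Then there is a polyhedral $(d-1)$-sphere $K\subset\R^d\setminus F(T)$ such that $F_![h_0]\ne0$ in $\Pi(K)$.
\end{prop}

\begin{proof}
Choose a large cube $B\subset\{\Lin\ge0\}$ that has a facet in $\{\Lin=0\}$ and contains $F(T_+)$ in its interior. Let $K=\partial B$. Let $y_0$ be the center of that facet, and let $w$ be a short inward normal vector. On $\overline D$, put $F'(n,v)=y_0+v_3w$.

The map~\eqref{eq:gysin} representing $F_![h_0]$ equals the base point unless $x\in D$. The straight-line homotopy from $F$ to $F'$ on $\overline D$ keeps $N_+$ in the interior of $B$ and keeps $N_-$ in $\{\Lin<0\}$. So the poles stay a positive distance from $K$, and for small $\eta$ we obtain a homotopy to the map
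\[
(y,n,v)\longmapsto c_\eta(y_0+v_3w-y)\wedge h_0(n,v).
\]
The preimage of $(0,0)$ under this map is $\{y_0\}\times N$. It is cut out transversally by $y-y_0$ and by the three coordinates of $v$, so it carries the suspended framing of $N$, up to a constant linear change. Hence $F_![h_0]$ is the image of $\pm\alpha$ in $\Pi(K)\cong\pi^s_{d-3}\otimes\Zp$. This is nonzero by Theorem~\ref{thm:serre}.
\end{proof}

\section{Warm up: a single layer}
The principle that a map with few sheets has limited topological complexity is classical. See Berstein and Edmonds~\cite{be} for branched coverings, and Koschorke and Sanderson~\cite{ks} for immersions. We need the following version.

\begin{defi}\label{def:simple}
A layer $\phi$ is \textbf{$(k,r)$-simple} if it is proper and there is a linear subspace $W\subset\R^d$ of codimension at most $k$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\phi(x+w)=\phi(x)+w$ for all $x\in\R^d$ and $w\in W$;
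\item for every compact $C\subset W^\perp$ and every $\delta>0$, there are continuous maps $\xi_1,\dots,\xi_r:W^\perp\to\R^d$ such that $\phi(x)=y\in C$ implies $|x-\xi_s(y)|<\delta$ for some $s$.
\end{enumerate}
\end{defi}

\begin{prop}\label{prop:layer}
Let $\phi$ be $(k,r)$-simple, let $K$ and $K'$ be as in~\eqref{eq:gysin}, and let $h:K'\to S^2$ be continuous. Then $\phi_![h]\in\Pi(K)$ has dimension at most $k+3r$.
\end{prop}

\begin{proof}
Write $y=y'+y''$ with $y'\in W^\perp$ and $y''\in W$. The substitution $x\mapsto x+y''$ is homotopic to the identity of $K_+\wedge S^d$. So by (i), the class $\phi_![h]$ is represented by
\begin{equation}\label{eq:shifted}
(y,x)\longmapsto c_\eta(\phi(x)-y')\wedge h(x+y'').
\end{equation}
Regard $S^2$ as the unit sphere, and extend $h$ to a continuous map $\bar h:\R^d\to\R^3$ with compact support. Choose $\delta$ so that $|x-\tilde x|<\delta$ implies $|\bar h(x)-\bar h(\tilde x)|<1$. Apply (ii) with this $\delta$ and $C=\{y':y\in K\}$, and put
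\[
\mu_s(x,y')=\big[\delta-|x-\xi_s(y')|\big]_+.
\]
Some $\mu_s(x,y')$ is positive whenever $\phi(x)=y'\in C$. By properness and compactness, we may decrease $\eta$ so that this remains true whenever $y'\in C$ and $|\phi(x)-y'|\le\eta$.

Now sample $h$ at the possible preimages. Define $G:K\to W^\perp\times(\R^3)^r$ by
\[
G(y)=\big(y',\ \bar h(\xi_1(y')+y''),\ \dots,\ \bar h(\xi_r(y')+y'')\big).
\]
For any point $(y',z)=(y',z_1,\dots,z_r)$ of $W^\perp\times(\R^3)^r$, put
\[
\theta(x,y',z)=\sum_{s=1}^r\mu_s(x,y')\,z_s.
\]
Suppose that $(y',z)=G(y)$ and $|\phi(x)-y'|\le\eta$. Every $z_s$ with a positive weight is at distance less than one from the unit vector $h(x+y'')$. Therefore
\begin{equation}\label{eq:positive}
\big\langle\theta(x,G(y)),\,h(x+y'')\big\rangle>0.
\end{equation}
Let $\Omega$ be the set of $(y',z)$ such that $\theta(x,y',z)\ne0$ for all $x$ with $|\phi(x)-y'|\le\eta$. It is open because $\phi$ is proper, and it contains $G(K)$ by~\eqref{eq:positive}. Choose a compact polyhedron $X$ with $G(K)\subset X\subset\Omega$. Then $\dim X\le k+3r$, and
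\[
(y',z,x)\longmapsto c_\eta(\phi(x)-y')\wedge\frac{\theta(x,y',z)}{|\theta(x,y',z)|}
\]
defines a class $\gamma\in\Pi(X)$. By~\eqref{eq:positive}, normalized linear interpolation in the second factor is a homotopy from the pullback of this map under $G$ to~\eqref{eq:shifted}. Hence $\phi_![h]=G^*\gamma$.
\end{proof}

\section{Extension to arbitrary depth}

\begin{prop}\label{prop:deep}
Suppose that $k+3r\le d-5$. Then \eqref{eq:main} holds for every network in which each layer is a homeomorphism or is $(k,r)$-simple.
\end{prop}

\begin{proof}
Assume that $|R-f|<1/4$ on the cube. Let $F_t=\phi_t\circ\cdots\circ\phi_1$, with $F_0$ the identity. Each $F_t$ is proper. We have
\[
|R|<\tfrac34\ \text{ on }(0,1)^d\setminus T,\qquad |R|>\tfrac34\ \text{ on }P,\qquad |R|<\tfrac14\ \text{ on }Y,\qquad |R|>\tfrac14\ \text{ on }T.
\]
Since $R$ factors through $F_t$, it follows that for every $t$,
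\begin{equation}\label{eq:disjoint}
F_t\big((0,1)^d\setminus T\big)\subset\R^d\setminus F_t(P)\qquad\text{and}\qquad F_t(Y)\subset E_t:=\R^d\setminus F_t(T).
\end{equation}
Define
\[
b_t=(F_t)_!\,a\in H^2\big(\R^d\setminus F_t(P);\Z\big).
\]
For a compact polyhedron $K\subset E_t$, define $\beta_t(K)=(F_t)_![h_0]\in\Pi(K)$. Its Hurewicz image is $b_t|_K$. We prove by induction on $t$ that
\begin{equation}\label{eq:induction}
\beta_t(K)\text{ is embedded for every compact polyhedron }K\subset E_t.
\end{equation}
For $t=0$ the class is $[h_0|_K]$. Let $t\ge1$, and assume the claim for $t-1$.

We have $\phi_t^{-1}(E_t)\subset E_{t-1}$. Given $K\subset E_t$, choose a compact polyhedral neighborhood $K'\subset E_{t-1}$ of $\phi_t^{-1}(K)$. By induction, $\beta_{t-1}(K')=\lambda[h]$ for some $\lambda$ and $h$, so
\[
\beta_t(K)=\lambda\,(\phi_t)_![h].
\]
If $\phi_t$ is a homeomorphism, this class is $\pm\lambda[h\circ\phi_t^{-1}]$ and we are done. Suppose now that $\phi_t$ is $(k,r)$-simple.

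\emph{Step S1.} By Proposition~\ref{prop:layer}, $\beta_t(K)$ has dimension at most $d-5$ for every compact polyhedron $K\subset E_t$. By Proposition~\ref{prop:basic}(a), $(b_t|_K)^{p-1}$ is torsion.

\emph{Step S2.} By the first inclusion in~\eqref{eq:disjoint}, the class $z=F_t^*b_t$ is defined on all of $(0,1)^d\setminus T$. By the second, we may apply S1 to a polyhedron containing $F_t(Y)$, so $(z|_Y)^{p-1}$ is torsion. By Proposition~\ref{prop:rigid}, $z$ is a multiple of $a$. In particular, $z$ vanishes on $D\setminus T$.

The open set $O=F_t^{-1}(E_t)$ is disjoint from $T$. It is the union of the open sets $O\cap D$ and $O\setminus h_0^{-1}(0)$. The class $F_t^*b_t$ vanishes on the first, and $a$ vanishes on the second. Hence their cup product vanishes on $O$. By~\eqref{eq:proj},
\[
b_t^2=(F_t)_!\big(a\smile F_t^*b_t\big)=0\qquad\text{in }H^4(E_t;\Z).
\]

\emph{Step S3.} By S1, S2 and Proposition~\ref{prop:basic}(c), the class $\beta_t(K)$ is embedded. This proves~\eqref{eq:induction}.

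Finally, $R=\Lin\circ F_L$ is positive on $T_+$ and negative on $T_-$. Proposition~\ref{prop:conserved} gives a $(d-1)$-sphere $K\subset E_L$ with $\beta_L(K)\ne0$. But $\beta_L(K)$ is embedded, so it has dimension at most $2\le d-3$, and $H^2(K;\Zp)=0$. Proposition~\ref{prop:basic}(b) gives $\beta_L(K)=0$, a contradiction.
\end{proof}

Inequality~\eqref{eq:main} passes to uniform limits, and composition is continuous for uniform convergence on compact sets. So Proposition~\ref{prop:deep} also covers layers that are limits, uniformly on compact sets, of compositions of homeomorphisms and $(k,r)$-simple layers.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\phi$ be piecewise linear, and let $A_1,\dots,A_r$ be the affine maps on its $d$-dimensional cells, with $r\le d/4-1$. After adding an arbitrarily small multiple of the identity, we may assume that every $A_s$ is invertible. Composing with the homeomorphism $A_1^{-1}$, we may also assume that $A_1$ is the identity. We claim that $\phi$ is now $(r-1,r)$-simple.

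Every preimage of $y$ is one of the points $A_s^{-1}(y)$. So $\phi$ is proper and (ii) holds with $\xi_s=A_s^{-1}$. For (i), join two of the affine maps by an edge if they occur on cells with a common facet. This graph is connected. Adjacent maps agree on a hyperplane, so their linear parts differ by a matrix of rank at most one. A spanning tree has $r-1$ edges, so all the linear parts agree on a subspace $W$ of codimension at most $r-1$. On each coset of $W$, the continuous map $\phi(x)-x$ takes finitely many values and is therefore constant. This is (i).

Since $(r-1)+3r\le d-5$, Proposition~\ref{prop:deep} applies. For the last assertion, if $1\le k\le\log_2d-3$, then a ReLU block has at most $2^k\le d/8\le d/4-1$ pieces.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}
We use three facts about o-minimal structures~\cite[Chapters~3 and~4]{vdd}. An infinite definable set has positive dimension. If all fibers of a definable surjection have the same dimension, then the dimensions of the base and the fiber add up to that of the domain. The finite members of a definable family have bounded cardinality.

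We show that every block~\eqref{eq:block} with $k\le d$ is a limit, uniformly on compact sets, of $(k,r)$-simple layers, where $r$ depends only on $\sigma$ and $k$. The theorem then follows from Proposition~\ref{prop:deep} as soon as $2p\ge k+3r+5$.

\paragraph{Finite fibers.} After a perturbation, $U$ has rank $k$. Choose a matrix $U^+$ with $UU^+=I$. Let $\kappa_M$ clip each coordinate to $[-M,M]$, and let $\mathcal Q$ be the space of polynomial maps $\R^k\to\R^k$ of degree at most $k+1$. For $Q\in\mathcal Q$, put
\begin{align*}
\tilde\phi(x)&=x+V\sigma(\kappa_M(Ux)+u)+U^+Q(Ux),\\
\psi_Q(\zeta)&=\zeta+UV\sigma(\kappa_M(\zeta)+u)+Q(\zeta).
\end{align*}
Then $U\tilde\phi(x)=\psi_Q(Ux)$, and $\tilde\phi$ satisfies (i) with $W=\ker U$. Also $\tilde\phi\to\phi$ uniformly on compact sets as $M\to\infty$ and $Q\to0$. The point $x$ is a continuous function of the pair $(\tilde\phi(x),Ux)$. So $\tilde\phi$ is proper if $\psi_Q$ is, and $U$ maps each fiber of $\tilde\phi$ injectively into a fiber of $\psi_Q$.

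The map $\psi_Q$ is proper if the homogeneous part of $Q$ of degree $k+1$ vanishes only at the origin. Such $Q$ form a nonempty open cone in $\mathcal Q$. Consider the definable set
\[
\big\{(Q,\zeta_0,\dots,\zeta_k):\ \text{the }\zeta_i\text{ are distinct and }\psi_Q(\zeta_0)=\dots=\psi_Q(\zeta_k)\big\}.
\]
An element of $\mathcal Q$ can take arbitrary values at $k+1$ distinct points. So this set has dimension $\dim\mathcal Q+k(k+1)-k^2=\dim\mathcal Q+k$. If $\psi_Q$ has an infinite fiber, then the part of the set lying over $Q$ has dimension at least $k+1$. Hence such $Q$ form a set with empty interior.

We can therefore choose $Q$ arbitrarily small so that $\psi_Q$ is proper with finite fibers. The fibers of all the maps $\psi_Q$ form one definable family, with parameters $UV\in\R^{k\times k}$, $u$, $M$, $Q$ and the image point. This family does not depend on $d$. So every fiber of $\tilde\phi$ has at most $r_0=r_0(\sigma,k)$ points.

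\paragraph{Approximate preimages.} It remains to check (ii) with $r=(k+1)r_0$. Fix $C$ and $\delta$. By properness, every $y\in C$ has a neighborhood $O_y$ in $W^\perp$ such that each point of $\tilde\phi^{-1}(O_y)$ is at distance less than $\delta$ from a point of $\tilde\phi^{-1}(y)$.

Cover $C$ by finitely many compact sets, each contained in some $O_y$, that fall into $k+1$ families of pairwise disjoint sets. To get such a cover, take a fine triangulation of $W^\perp$ and the closed stars of its barycenters in the second barycentric subdivision. Keep the stars that meet $C$, and group them by the dimension of the simplex.

For each family and each $j\le r_0$, define a map on the union of the family as follows. On a member assigned to $O_y$, it is constant and equal to the $j$-th point of $\tilde\phi^{-1}(y)$, or to zero if there is no such point. Extend these $(k+1)r_0$ maps continuously to $W^\perp$ by Tietze's theorem. They satisfy (ii). \qed

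\end{document}
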